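# A short proof of a second order sufficiency theorem for non-linear parabolic boundary control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the second order sufficiency theorem of Goldberg and Tröltzsch. The theorem concerns a heat equation with a non-linear boundary condition on a smooth bounded domain, with bounds on the control and finitely many constraints on weighted spatial integrals of the state. Suppose that an admissible point satisfies a linearized Slater condition and the first order conditions, and that the second derivative of the Lagrange function is $L_2$-coercive on the linearized set. Then the objective grows quadratically in $L_2$ within an $L_\infty$-neighbourhood of that point. The proof rests on one weighted inequality obtained from Green's formula. It needs no analysis of the adjoint equation.

**Key words.** Boundary control, state constraints, second order sufficient condition, two-norm discrepancy, $L_1$-estimate

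**AMS (MOS) subject classifications.** 49K20, 35K60, 90C48

## 1. Introduction

This paper is concerned with the proof of a known sufficient optimality condition. In non-linear optimal control, the Lagrange function is usually twice differentiable in $L_\infty$, whereas its second derivative can be expected to be coercive only in $L_2$. The abstract treatment of this two-norm discrepancy is due to IOFFE [8] and MAURER [11]. GOLDBERG and TRÖLTZSCH [7] carried it over to parabolic boundary control with integral state constraints in any space dimension. Their main result is [7, Theorem 4.6], with its two corollaries.

Most of their proof goes into checking Maurer's hypotheses. The adjoint operators are computed, and an adjoint integral equation with vector-valued Stieltjes integrals is derived. Its solution is shown to be bounded by means of the maximum principle and a comparison of semigroups in different $L_r$-spaces. The $L_2$-estimates come from a separate argument, which uses weakly singular integral operators and a singular Gronwall inequality.

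Later work has been directed at finer cones of critical directions and at pointwise state constraints, neither of which is treated here. We refer to RAYMOND and TRÖLTZSCH [13], CASAS, DE LOS REYES and TRÖLTZSCH [3], CASAS and TRÖLTZSCH [6], KRUMBIEGEL and REHBERG [10], CASAS, MATEOS and RÖSCH [5], and CASAS, CHRYSAFINOS and MATEOS [2]. The method now customary can be seen in [5]. One differentiates the control-to-state mapping twice, estimates the adjoint state and its dependence on the control, deduces a continuity property of the second derivative, and then argues by contradiction.

We prove the theorem of [7] and both corollaries without any of these steps. Green's formula, applied to a convex function of the linearized state and an explicit weight, bounds that state in $L_1$ and in $L_2$ by one computation (lemma 3.1). The $L_1$-bound is what resolves the two-norm discrepancy: a Taylor remainder that is pointwise $o(|h|^2)$ has $L_1$-norm $o(\|h\|_2^2)$, so its effect on the objective is negligible. Apart from textbook facts, we quote only the results of AMANN [1] which make the states continuous and are therefore needed to pose the problem.

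The individual devices are not new. Composing a solution with a smoothed absolute value is the idea of KATO's inequality [9], and exponential weights are a classical way to absorb a Robin coefficient. $L_1$-estimates for the linearized state enter the second order analysis of CASAS and MATEOS [4, Lemma 2.3], for distributed control without state constraints; there they are obtained from earlier results and by duality. Lemma 3.2 is a form of the usual transposition identity. The last step of our proof, a convex combination with the Slater point followed by a perturbation of the quadratic form, follows [7] and [11]. The contribution of this paper is to show that one elementary inequality can replace both the regularity theory for the multiplier and the $L_2$-theory of [7].

We use the following *notation*. We write $\Omega_T=(0,T)\times\Omega$, $\Gamma_T=(0,T)\times\Gamma$, and

$$Y=C(\overline{\Omega_T}),\qquad X_\infty=C(\overline{\Gamma_T}),\qquad U_\infty=L_\infty(\Gamma_T).$$

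The restriction to the boundary is $\tau:Y\to X_\infty$; it is omitted under boundary integrals. The norm of $L_r(\Gamma_T)$ is $\|\cdot\|_r$, and $\|(k,z)\|_r=\max\{\|k\|_r,\|z\|_r\}$. For $\eta\in Y$ we put

$$[\eta]_r=\max_{0\le t\le T}\|\eta(t)\|_{L_r(\Omega)}+\|\tau\eta\|_r .$$

The letter $c$ denotes generic constants.

## 2. Formulation of the control problem

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with $C^\infty$-boundary $\Gamma$ and outer normal $\nu$. Fix $T>0$, $p>n+1$ and $n/p<\sigma<1+1/p$. The functional

$$\int_\Omega\varphi(x,w(T,x))+\int_{\Omega_T}\psi(t,x,w)+\int_{\Gamma_T}\chi(t,x,w,u)$$

is to be minimized subject to

$$w_t=\Delta w-w\ \text{ in }\Omega_T,\qquad \partial_\nu w=b(t,x,w,u)\ \text{ on }\Gamma_T,\qquad w(0)=w_0, \tag{2.1}$$

$$u\in U_{ad}:=\{u\in U_\infty:\ u_1\le u\le u_2\},$$

$$(G_iw)(t):=\int_\Omega\Phi_i(x)w(t,x)\,dx\le c_i(t)\quad\text{on }[0,T],\quad i=1,\dots,m .$$

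Here $w_0\in W_p^\sigma(\Omega)$, $u_1,u_2\in U_\infty$, $\Phi_i\in L_\infty(\Omega)$ and $c_i\in C[0,T]$.

The functions $\varphi,\psi,\chi,b$ are measurable in $(t,x)$ and of class $C^2$ in $(w,u)$. For $(w,u)$ in any bounded set, they and their $(w,u)$-derivatives up to order two are assumed to be bounded, and to be uniformly continuous in $(w,u)$, uniformly in $(t,x)$.

REMARK 1. These assumptions cover those of [7], where $\Phi_i\in W_p^\sigma(\Omega)\subset C(\overline\Omega)$ and the four functions are $C^2$ in all variables. That smoothness is understood up to the boundary, as it is used there.

As in [7], solutions of (2.1) are mild solutions. Let $A=-\Delta+1$ in $L_p(\Omega)$, with $D(A)=\{w\in W_p^2(\Omega):\partial_\nu w=0\}$, and let $S(t)$ be the analytic semigroup generated by $-A$. Let $Ng$ be the solution of $\Delta w=w$, $\partial_\nu w=g$. Put

$$d(t)=S(t)w_0,\qquad (Lg)(t)=\int_0^tAS(t-s)Ng(s)\,ds .$$

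By AMANN [1], we have $d\in C([0,T],W_p^\sigma(\Omega))\subset Y$ and

$$\|AS(t)N\|_{L_p(\Gamma)\to W_p^{\sigma_1}(\Omega)}\le c\,t^{-1+(\sigma_2-\sigma_1)/2}\qquad(0<\sigma_1<\sigma_2<1+1/p).$$

Since $p>n+1$, we may take $\sigma_1>n/p$ and $\sigma_2-\sigma_1>2/p$. Sobolev's embedding and Hölder's inequality then show that $L$ maps $L_p(\Gamma_T)$ into $Y$, with

$$\|(Lg)(t)\|_{C(\overline\Omega)}^p\le c\int_0^t\|g(s)\|_{L_p(\Gamma)}^p\,ds . \tag{2.2}$$

The boundary value $v$ of the state is treated as an unknown. For $(v,u)\in X_\infty\times U_\infty$ put

$$B(v,u)=b(\cdot,v,u),\qquad w=d+LB(v,u), \tag{2.3}$$

$$F(v,u)=\int_\Omega\varphi(\cdot,w(T))+\int_{\Omega_T}\psi(\cdot,w)+\int_{\Gamma_T}\chi(\cdot,v,u).$$

With $w$ given by (2.3), the problem reads

$$F(v,u)=\min!,\qquad v=\tau w,\qquad G_iw\le c_i\ \ (i=1,\dots,m),\qquad u\in U_{ad}. \tag{P}$$

Pairs that satisfy these constraints are called *admissible*.

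## 3. Linearization and first order conditions

From now on $(v^o,u^o)$ is a fixed admissible pair with state $w^o$. All derivatives, such as $\varphi_w,\psi_{ww},b_w,b_u$, are evaluated along this pair, so they are bounded functions. For $h=(k,z)$ we write $b'h=b_wk+b_uz$, and $b''$ is the Hessian matrix of $b$ in $(w,u)$. The same notation is used for $\chi$.

The following lemma contains the estimates on which the proof rests.

LEMMA 3.1. *For each $f\in U_\infty$ the equation*

$$\eta=L(b_w\tau\eta+f) \tag{3.1}$$

*has a unique solution $\eta=Rf\in Y$. The operator $R$ is linear, and*

$$[Rf]_r\le c\|f\|_r\qquad\text{for } r=1\text{ and }r=2. \tag{3.2}$$

*Proof:* Let $V\eta=L(b_w\tau\eta)$ on $Y$. Iterating (2.2) gives $\|V^l\|^p\le(cT)^l/l!$ for all $l\ge1$. Hence $I-V$ is invertible, and $R=(I-V)^{-1}L$.

Put $\beta=\|b_w\|_\infty$ and $\mu=2\beta+2$. Choose $\rho\in C^\infty(\overline\Omega)$ with $\partial_\nu\rho=1$, and let $\zeta(t,x)=e^{\mu\rho(x)-\kappa t}$. For $\kappa$ large enough,

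$$\zeta_t+\Delta\zeta\le0\ \text{ in }\Omega_T,\qquad\partial_\nu\zeta=\mu\zeta\ \text{ on }\Gamma_T .$$

For $\varepsilon>0$ let $j(s)=(s^2+\varepsilon^2)^{r/2}$. This function is smooth and convex, and $sj'(s)\ge0$. We claim that for all $g\in L_p(\Gamma_T)$ and $t\in[0,T]$, the function $\eta=Lg$ satisfies

$$\int_\Omega j(\eta(t))\zeta(t)\le\varepsilon^r\int_\Omega\zeta(0)+\int_0^t\!\!\int_\Gamma\big(j'(\eta)g-\mu j(\eta)\big)\zeta . \tag{3.3}$$

By (2.2), both sides are continuous in $g\in L_p(\Gamma_T)$. So we may assume that $g$ is smooth and $g(0)=0$. Integration by parts then gives

$$\eta(t)=Ng(t)-\int_0^tS(t-s)Ng_t(s)\,ds .$$

As $Ng_t$ is continuously differentiable in $t$, the last integral is the classical solution of $\xi'+A\xi=Ng_t$, $\xi(0)=0$ (PAZY [12, chpt. 4, Corollary 2.5]). Thus $\eta\in C^1([0,T],L_p(\Omega))\cap C([0,T],W_p^2(\Omega))$, and $\eta_t=\Delta\eta-\eta$, $\partial_\nu\eta=g$, $\eta(0)=0$. Consequently

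$$(\partial_t-\Delta)j(\eta)=-\eta j'(\eta)-j''(\eta)|\nabla\eta|^2\le0,$$

and Green's formula yields

$$\frac{d}{dt}\int_\Omega j(\eta)\zeta\le\int_\Omega\big(\zeta\,\Delta j(\eta)-j(\eta)\,\Delta\zeta\big)=\int_\Gamma\big(j'(\eta)g-\mu j(\eta)\big)\zeta .$$

This proves (3.3).

Now take $\eta=Rf$ and $g=b_w\tau\eta+f$. We have $|j'|\le1$ if $r=1$, and $j'(s)=2s$ if $r=2$. In both cases

$$j'(\eta)g\le(2\beta+1)|\eta|^r+|f|^r,\qquad j(\eta)\ge|\eta|^r .$$

Inserting this in (3.3) and letting $\varepsilon\downarrow0$, we obtain

$$\int_\Omega|\eta(t)|^r\zeta(t)+\int_0^t\!\!\int_\Gamma|\eta|^r\zeta\le\int_0^t\!\!\int_\Gamma|f|^r\zeta .$$

Since $\zeta$ lies between two positive constants, (3.2) follows. □

The linearized state equation for $h=(k,z)\in X_\infty\times U_\infty$ is

$$k=\tau L(b'h). \tag{3.4}$$

By the unique solvability of (3.1), it holds if and only if $k=\tau R(b_uz)$. In that case $L(b'h)=R(b_uz)$.

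DEFINITION 1 (cf. [7]). The pair $(v^o,u^o)$ is *regular* if (3.4) has a solution $\bar h=(\bar k,\bar u-u^o)$ with $\bar u\in U_{ad}$ and $G_i(w^o+L(b'\bar h))<c_i$ on $[0,T]$ for all $i$.

Let $y\in L_1(\Gamma_T)$, and let $\lambda_1,\dots,\lambda_m$ be non-decreasing real functions on $[0,T]$. With $w$ as in (2.3), the *Lagrange function* is

$$\mathcal L(v,u)=F(v,u)+\int_{\Gamma_T}(v-\tau w)\,y+\sum_{i=1}^m\int_0^TG_iw\,d\lambda_i .$$

It is twice Fréchet differentiable on $X_\infty\times U_\infty$. Its derivatives at $(v^o,u^o)$ are denoted by $\mathcal L_v$, $\mathcal L_u$, $\mathcal L''$. The *first order conditions* are

$$\mathcal L_v=0, \tag{3.5}$$

$$\mathcal L_u(u-u^o)\ge0\qquad\text{for all }u\in U_{ad}, \tag{3.6}$$

$$\int_0^T(G_iw^o-c_i)\,d\lambda_i=0,\qquad i=1,\dots,m. \tag{3.7}$$

To write out the derivatives, define for $\eta\in Y$ and $g\in U_\infty$

$$\ell(\eta)=\int_\Omega\varphi_w\eta(T)+\int_{\Omega_T}\psi_w\eta+\int_{\Gamma_T}\chi_w\eta+\sum_{i=1}^m\int_0^TG_i\eta\,d\lambda_i,$$

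$$P(g)=\ell(Lg)-\int_{\Gamma_T}(\chi_w+y)\,Lg,\qquad E(\eta)=\int_\Omega\varphi_{ww}\eta(T)^2+\int_{\Omega_T}\psi_{ww}\eta^2 .$$

Regard the terms of $\mathcal L$ that contain $w$ as a function of $B(v,u)$. Its first and second derivatives in the direction $g$ are $P(g)$ and $E(Lg)$. The chain rule therefore gives

$$\mathcal L_vk=P(b_wk)+\int_{\Gamma_T}(\chi_w+y)k,\qquad\mathcal L_uz=P(b_uz)+\int_{\Gamma_T}\chi_uz, \tag{3.8}$$

$$\mathcal L''[h,h]=E(L(b'h))+\int_{\Gamma_T}h^\top\chi''h+P(h^\top b''h). \tag{3.9}$$

LEMMA 3.2. *If (3.5) holds, then for all $f\in U_\infty$*

$$P(f)=\ell(Rf)\qquad\text{and}\qquad|P(f)|\le c\|f\|_1 .$$

*Proof:* Let $k=\tau Rf$, so that $L(b_wk+f)=Rf$. By the definition of $P$ and (3.8),

$$\ell(Rf)=P(b_wk+f)+\int_{\Gamma_T}(\chi_w+y)k=P(f)+\mathcal L_vk=P(f).$$

The functions $\varphi_w,\psi_w,\chi_w,\Phi_i$ are bounded and the measures $d\lambda_i$ are finite, so $|\ell(\eta)|\le c[\eta]_1$. Now apply (3.2) with $r=1$. □

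## 4. Second order sufficient optimality conditions

DEFINITION 2 (cf. [7]). The *linearized set* $M(v^o,u^o)$ consists of the solutions $h=(k,z)$ of (3.4) such that $G_i(w^o+L(b'h))\le c_i$ for all $i$, and $z$ is a non-negative multiple of $u-u^o$ for some $u\in U_{ad}$.

The *second order condition* requires that for some $\delta>0$

$$\mathcal L''[h,h]\ge\delta\|h\|_2^2\qquad\text{for all }h\in M(v^o,u^o). \tag{4.1}$$

We can now prove [7, Theorem 4.6]. The first order conditions, which that theorem inherits from [7, Theorem 4.1], are listed explicitly.

THEOREM 4.1. *Let the assumptions of section 2 hold, and let $(v^o,u^o)$ be admissible and regular. Suppose that (3.5)–(3.7) and (4.1) hold for some $y,\lambda_1,\dots,\lambda_m$ as in section 3. Then for each $\alpha\in(0,\delta/2)$ there is $\varrho>0$ such that*

$$F(v,u)\ge F(v^o,u^o)+\alpha\|(v-v^o,u-u^o)\|_2^2 \tag{4.2}$$

*for all admissible $(v,u)$ with $\|(v-v^o,u-u^o)\|_\infty\le\varrho$. In particular, $(v^o,u^o)$ is a strict local solution of (P).*

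*Proof:* For $(\eta,z)\in Y\times U_\infty$ define

$$Q(\eta,z)=E(\eta)+\int_{\Gamma_T}h^\top\chi''h+P(h^\top b''h),\qquad\text{where }h=(\tau\eta,z).$$

By lemma 3.2 and the Cauchy–Schwarz inequality, the symmetric bilinear form belonging to $Q$ is bounded in the norm $[\eta]_2+\|z\|_2$. If $\eta=R(b_uz)$, then $h$ solves (3.4), and $Q(\eta,z)=\mathcal L''[h,h]$ by (3.9).

Let $(v,u)$ be admissible, with state $w$. Put $\eta=w-w^o$, $z=u-u^o$ and $h=(\tau\eta,z)=(v-v^o,u-u^o)$. Assume that $\|h\|_\infty\le\varrho\le1$. We write $o(a)$ for any quantity bounded in absolute value by $\omega(\varrho)a$, where $\omega(\varrho)\to0$ as $\varrho\to0$ and $\omega$ depends neither on $(v,u)$ nor on $(t,x)$.

*(i) The state.* Let $e=B(v,u)-B(v^o,u^o)-b'h$. Taylor's formula in $\mathbb R^2$ gives, pointwise on $\Gamma_T$,

$$\begin{gathered}e=o(|h|),\qquad e=\tfrac12h^\top b''h+o(|h|^2),\\ \chi(\cdot,v,u)-\chi(\cdot,v^o,u^o)=\chi'h+\tfrac12h^\top\chi''h+o(|h|^2).\end{gathered} \tag{4.3}$$

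By (2.3), $\eta=L(b'h+e)$. Hence (2.2) gives $\|\eta\|_Y\le c\|h\|_p=o(1)$, and lemma 3.1 gives

$$\eta=R(b_uz)+Re,\qquad[\eta]_2\le c\|h\|_2,\qquad[Re]_2=o(\|h\|_2). \tag{4.4}$$

*(ii) The objective.* Expand $\varphi$, $\psi$ and $\chi$ pointwise to second order. Because $\|\eta\|_Y=o(1)$, the remainders of $\varphi$ and $\psi$ are $o(\eta^2)$. By (4.3) and (4.4), all three remainders have integrals $o(\|h\|_2^2)$. Moreover, (3.7) gives

$$\int_0^TG_i\eta\,d\lambda_i=\int_0^T(G_iw-c_i)\,d\lambda_i\le0 .$$

Adding these non-positive terms to the expansion, we find

$$F(v,u)-F(v^o,u^o)\ge\ell(\eta)+\int_{\Gamma_T}\chi_uz+\tfrac12E(\eta)+\tfrac12\int_{\Gamma_T}h^\top\chi''h+o(\|h\|_2^2).$$

From (4.4), lemma 3.2 and (4.3),

$$\ell(\eta)=P(b_uz)+P(e)=P(b_uz)+\tfrac12P(h^\top b''h)+o(\|h\|_2^2).$$

By (3.8) and (3.6), $P(b_uz)+\int_{\Gamma_T}\chi_uz=\mathcal L_uz\ge0$. Therefore

$$F(v,u)-F(v^o,u^o)\ge\tfrac12Q(\eta,z)+o(\|h\|_2^2). \tag{4.5}$$

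*(iii) The constraints.* Take $\bar u$ from definition 1, and put $\bar z=\bar u-u^o$, $\bar\eta=R(b_u\bar z)$. There is $\gamma>0$ with $G_i\bar\eta\le c_i-G_iw^o-\gamma$ for all $i$. Define

$$\theta=\gamma^{-1}\sum_{i=1}^m\|G_iRe\|_{C[0,T]},\qquad\tilde z=z+\theta\bar z,\qquad\tilde\eta=R(b_u\tilde z)=\eta-Re+\theta\bar\eta .$$

Since $G_i\eta\le c_i-G_iw^o$ and $-G_iRe\le\gamma\theta$, we have

$$G_i\tilde\eta\le(1+\theta)(c_i-G_iw^o),\qquad\frac{\tilde z}{1+\theta}=\frac{u+\theta\bar u}{1+\theta}-u^o .$$

As $U_{ad}$ is convex, $(\tau\tilde\eta,\tilde z)/(1+\theta)$ belongs to $M(v^o,u^o)$. Both sides of (4.1) are homogeneous of degree two, so

$$Q(\tilde\eta,\tilde z)\ge\delta\|(\tau\tilde\eta,\tilde z)\|_2^2 .$$

By (4.4), $\theta\le c[Re]_2=o(\|h\|_2)$, and hence $[\tilde\eta-\eta]_2+\|\tilde z-z\|_2=o(\|h\|_2)$. Also $[\eta]_2+\|z\|_2\le c\|h\|_2$. The boundedness of $Q$ now gives

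$$Q(\eta,z)=Q(\tilde\eta,\tilde z)+o(\|h\|_2^2)\ge\delta\|h\|_2^2+o(\|h\|_2^2).$$

Together with (4.5), this proves (4.2) for small $\varrho$. □

COROLLARY 1. *Under the assumptions of theorem 4.1, for each $\alpha\in(0,\delta/2)$ the inequality (4.2) holds for all admissible $(v,u)$ with $\|u-u^o\|_\infty$ sufficiently small.*

*Proof:* Let $\eta=w-w^o$ and $z=u-u^o$. Let $t_0\in[0,T]$ be maximal such that $|\eta|\le1$ on $[0,t_0]\times\overline\Omega$. Since $U_{ad}$ is bounded, we have $|B(v,u)-B(v^o,u^o)|\le c(|\tau\eta|+|z|)$ up to time $t_0$. By (2.2),

$$\|\eta(t)\|_{C(\overline\Omega)}^p\le c\|z\|_p^p+c\int_0^t\|\eta(s)\|_{C(\overline\Omega)}^p\,ds\qquad(t\le t_0).$$

Gronwall's lemma gives $\|\eta(t)\|_{C(\overline\Omega)}\le\hat c\|z\|_p$ for $t\le t_0$, with $\hat c$ independent of $(v,u)$. If $\hat c\|z\|_p<1$, then continuity of $\eta$ forces $t_0=T$. Thus

$$\|v-v^o\|_\infty\le\hat c\|u-u^o\|_p\qquad\text{whenever }\hat c\|u-u^o\|_p<1, \tag{4.6}$$

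and theorem 4.1 applies. □

COROLLARY 2. *In addition to the assumptions of theorem 4.1, let*

$$b=b_1(t,x,w)+b_2(t,x,w)u,\qquad\chi=\chi_1(t,x,w)+\chi_2(t,x,w)u+(w,u)\chi_3(t,x)(w,u)^\top,$$

*where $\chi_3$ is a $2\times2$-matrix with entries in $L_\infty(\Gamma_T)$. Then for each $\alpha\in(0,\delta/2)$ the inequality (4.2) holds for all admissible $(v,u)$ with $\|u-u^o\|_p$ sufficiently small.*

*Proof:* Write $h=(k,z)=(v-v^o,u-u^o)$. By (4.6), it suffices to consider pairs with $\|k\|_\infty\le\varrho$ and $\|z\|_p\le\varrho$. In the proof of theorem 4.1, the bound $\|h\|_\infty\le\varrho$ was used only to obtain (4.3) and $\|h\|_p=o(1)$. The latter is still true, so it remains to check (4.3).

Both $b$ and $\chi$ have the form $a_0(t,x,w)+a_1(t,x,w)u+a_2(t,x)u^2$. Evaluation at $u=0,\pm1$ shows that the coefficients inherit the smoothness assumed in section 2. Expand $a_0$ and $a_1$ in $w$. Since $U_{ad}$ is bounded, the second order Taylor remainder of such a function is

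$$\tfrac12(a_1)_{ww}\,k^2z+o(k^2).$$

This is $o(|h|^2)$, because $k^2|z|\le\varrho|h|^2$. Finally, $b_{uu}=0$ gives $|h^\top b''h|\le c|k||h|\le c\varrho|h|$. As $h$ is uniformly bounded, $e=o(|h|)$ follows as well. □

REMARK 2. The case $r=2$ of lemma 3.1 replaces [7, Lemma 4.4] and the $L_2$-bounds for integral operators used in [7, Lemmas 4.3 and 4.5]. The case $r=1$ replaces the computation of the adjoint operators and [7, Lemmas 3.2 and 4.2]. The boundedness of the multiplier $y$, which is the key step in [7], becomes a by-product. Indeed, by our lemma 3.2 the functional $P$ is represented by some $\pi\in L_\infty(\Gamma_T)$, and then (3.5) and (3.8) give $y=-\chi_w-b_w\pi$.

## REFERENCES

[1] H. AMANN, *Parabolic evolution equations and nonlinear boundary conditions*, J. Differential Equations, 72 (1988), pp. 201–269.

[2] E. CASAS, K. CHRYSAFINOS, AND M. MATEOS, *Optimal control of a class of reaction-diffusion systems with pointwise state constraints*, arXiv:2610.08114, 2026.

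[3] E. CASAS, J. C. DE LOS REYES, AND F. TRÖLTZSCH, *Sufficient second-order optimality conditions for semilinear control problems with pointwise state constraints*, SIAM J. Optim., 19 (2008), pp. 616–643.

[4] E. CASAS AND M. MATEOS, *Critical cones for sufficient second order conditions in PDE constrained optimization*, arXiv:1905.05422, 2019.

[5] E. CASAS, M. MATEOS, AND A. RÖSCH, *New second order sufficient optimality conditions for state constrained parabolic control problems*, arXiv:2401.17621, 2024.

[6] E. CASAS AND F. TRÖLTZSCH, *Second order analysis for optimal control problems: improving results expected from abstract theory*, SIAM J. Optim., 22 (2012), pp. 261–279.

[7] H. GOLDBERG AND F. TRÖLTZSCH, *Second-order sufficient optimality conditions for a class of nonlinear parabolic boundary control problems*, SIAM J. Control Optim., 31 (1993), pp. 1007–1025.

[8] A. D. IOFFE, *Necessary and sufficient conditions for a local minimum 3: Second order conditions and augmented duality*, SIAM J. Control Optim., 17 (1979), pp. 266–288.

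[9] T. KATO, *Schrödinger operators with singular potentials*, Israel J. Math., 13 (1972), pp. 135–148.

[10] K. KRUMBIEGEL AND J. REHBERG, *Second order sufficient optimality conditions for parabolic optimal control problems with pointwise state constraints*, SIAM J. Control Optim., 51 (2013), pp. 304–331.

[11] H. MAURER, *First and second order sufficient optimality conditions in mathematical programming and optimal control*, Math. Programming Study, 14 (1981), pp. 163–177.

[12] A. PAZY, *Semigroups of linear operators and applications to partial differential equations*, Springer-Verlag, New York, 1983.

[13] J.-P. RAYMOND AND F. TRÖLTZSCH, *Second order sufficient optimality conditions for nonlinear parabolic control problems with state constraints*, Discrete Contin. Dynam. Systems, 6 (2000), pp. 431–450.
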